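\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\sat}{\mathsf{sat}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\model}{\mathsf{model}}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Venn Diagrams as an Alternative to QBF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lampis, Mengel and Mitsou showed that skeptical acceptance under preferred semantics, propositional abduction, circumscription and membership in a minimal unsatisfiable subset can be decided in time $2^{2^{O(k)}}n$ and, under the Exponential Time Hypothesis, not in time $2^{2^{o(k)}}2^{o(n)}$. Here $k$ is the treewidth and $n$ the number of vertices of the attack graph, or of the incidence graph of the CNF input. We give a simpler proof. Each problem is a question about which cells are empty in the Venn diagram of a few vertex sets and their neighborhoods, and these diagrams can be computed along a tree decomposition by taking unions. The algorithms thus need no encoding into QBF, no normalization of formulas and no proof that treewidth is preserved. The lower bounds are all read off one explicit formula. The same argument improves the bound for abduction with $\subseteq$-preferences from triple to double exponential, which answers a question of the same authors.
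\end{abstract}

\section{Introduction}

By Courcelle's Theorem~\cite{Courcelle90}, many reasoning problems from artificial intelligence have linear time algorithms on instances of bounded treewidth~\cite{Dunne07,GottlobPW10}. The theorem says little about how the runtime grows with the treewidth $k$. Lampis, Mengel and Mitsou~\cite{LMM18} settled this for abstract argumentation, abduction, circumscription and minimal unsatisfiable subsets: a factor $2^{2^{O(k)}}$ suffices, and this is optimal under the Exponential Time Hypothesis (ETH).

Their algorithms translate each problem into a quantified Boolean formula (QBF) and call an algorithm of Chen~\cite{Chen04}. The translations are short, but they rest on a good deal of machinery. Chen's algorithm has to be shown to run in linear time. Long clauses have to be split along a tree decomposition, again in linear time. Negations and strict inclusions have to be rewritten in CNF with auxiliary variables for every bag. Finally, one has to check that each encoding still has treewidth $O(k)$.

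Other approaches simplify parts of this work. Capelli and Mengel~\cite{CapelliM18} replace Chen's algorithm by compilation into circuits followed by a subset construction; they keep the clause splitting, and the problems still have to be encoded. Decomposition-guided reductions~\cite{FichteHMM21} make the encodings systematic. The method of~\cite{BliemCHW16} adds subset minimization automatically to a dynamic program, which must be supplied for each problem. There is also a recent fine-grained version of Courcelle's Theorem~\cite{LokshtanovPSXZ26}. For a fixed sentence with $d$ quantifier blocks, vertex quantifiers included, it gives a tower of height $d-1$ with $k^{O(1)}$ on top, which as stated is too coarse here.

The aim of this paper is to remove the encoding step altogether. Each of the four problems asks if there are vertex sets $\bX$ such that, for all vertex sets $\bY$, a Boolean combination of inclusions holds among these sets and their neighborhoods \emph{in the input graph}. Such a condition depends only on the nonempty cells of a Venn diagram with a constant number of sets. We compute which diagrams occur and evaluate the condition once, at the very end. Negation, disjunction and strict inclusion then cost nothing. Neither do long clauses, because the neighborhood of a set in a union of graphs is the union of its neighborhoods. What remains of the machinery above is one dynamic program with two operations.

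The ingredients have precedents. Writing problems as inclusions between neighborhood terms is taken from Bergougnoux, Dreier and Jaffke~\cite{BergougnouxDJ23} and is close to the modal logic of Pilipczuk~\cite{Pilipczuk11}; the algorithms in both papers are for existential sentences. Handling an alternation with sets of sets of states is the classical subset construction, used in various forms in~\cite{Chen04,DvorakPW12,BliemCHW16,CapelliM18}. Our hard formula is that of Lampis and Mitsou~\cite{LampisM17}, and the gadgets around it are trimmed versions of the classical reductions~\cite{DunneB02,EiterG93,EiterG95,Liberatore05} on which~\cite{LMM18} relies. Since we apply them to one explicit formula instead of an arbitrary QBF, their treewidth is evident and their correctness takes a few lines. Apart from elementary facts on treewidth, the only results we use without proof are an algorithm for finding tree decompositions and the Sparsification Lemma.

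\paragraph{Our Contributions.}
We reprove the main result of~\cite{LMM18}: all four problems can be solved in time $2^{2^{O(k)}}n$ and, unless ETH fails, none in time $2^{2^{o(k)}}2^{o(n)}$. Here $n$ is the number of arguments, or of variables plus clauses. For formulas, both bounds hold for primal as well as incidence treewidth. The single-exponential bound for credulous acceptance is a special case of the same algorithm.

For abduction with $\subseteq$-preferences, the algorithm in~\cite{LMM18} is triple exponential in $k$, and a double-exponential bound is left open. We obtain time $2^{2^{O(k)}}n$, which is optimal under ETH.

\section{Preliminaries}

\subsection{Treewidth}

A \emph{tree decomposition} of a graph is a rooted tree with a \emph{bag} $B_t$ of vertices at each node $t$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least possible width. Adding $d$ vertices to a graph raises its treewidth by at most $d$.

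Let $V_t$ be the union of the bags at or below $t$. If $t'$ is a child of $t$, then a vertex of $V_{t'}\setminus(B_t\cap B_{t'})$ occurs only in bags at or below $t'$, and so all its neighbors are in $V_{t'}$. We call this the \emph{separation property}.

Given a graph with $n$ vertices and an integer $k$, an algorithm of Korhonen~\cite{Korhonen21} finds in time $2^{O(k)}n$ a tree decomposition of width at most $2k+1$, or reports that the treewidth exceeds $k$. We may try $k=0,1,2,\ldots$ in turn, so $k$ need not be known. We work on a RAM with vertices numbered from $1$ to $n$. Edges can be looked up in time $O(k)$: repeatedly remove a vertex of degree at most $k$, and store each edge with the endpoint removed first.

\subsection{CNF formulas}

We treat a CNF formula as a set of clauses and a clause as a set of literals. The \emph{incidence graph} joins each clause to the variables occurring in it. The \emph{primal graph} joins two variables if they share a clause. The incidence treewidth is at most the primal treewidth plus one, so we prove upper bounds for the former and lower bounds for the latter.

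Throughout, $n$ is the number of variables plus clauses of a formula, or the number of arguments of an argumentation framework. Our upper bounds are therefore linear in the input length, and our lower bounds hold all the more if $n$ counts only variables.\footnote{Some lower bounds in~\cite{LMM18} call $n$ the size of the instance. They are derived from a bound for QBF in which $n$ counts variables, so we read size as the number of vertices. Our hard instances have $O(n\log n)$ attacks or literal occurrences. We do not claim the bounds with $n$ replaced by the total input length.}

\section{Venn Diagrams and a Hard Formula}

This section provides one tool for all upper bounds and one for all lower bounds.

\subsection{Venn diagrams}

A \emph{structure} $G$ is a finite set $V$ of vertices with a fixed number of named subsets and named binary relations. Its treewidth is that of the graph joining distinct vertices that are related. We write $G[U]$ for the restriction of $G$ to $U\subseteq V$. For a relation $E$ and a set $Z$, let
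\[E(Z):=\{v\mid (u,v)\in E\text{ for some }u\in Z\}.\]

Fix two tuples $\bX,\bY$ of variables that range over sets of vertices. An \emph{atom} is an expression $Z$, $E(Z)$ or $E(\overline Z)$, where $Z$ is a set variable or a named subset, $\overline Z$ is its complement, and $E$ is a named relation. The number of atoms is a constant. A \emph{term} is built from atoms by $\cup$, $\cap$ and $\setminus$. A \emph{Venn condition} is a Boolean combination of inclusions between terms; in particular it may use $=$ and $\subsetneq$.

Given values for $\bX$ and $\bY$, the \emph{type} $\tau(v)$ of a vertex $v$ is the set of atoms that contain it. The \emph{diagram} is the set $\{\tau(v)\mid v\in V\}$, which lists the nonempty cells in the Venn diagram of the atoms. An inclusion fails exactly if some vertex lies in its left side but not in its right side, and this can be seen from the type of the vertex. Hence the diagram determines the truth of every Venn condition.

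\begin{theorem}\label{thm:venn}
Fix a Venn condition $\gamma$. For structures with $n$ vertices and treewidth $k$, the sentence $\exists\bX\,\forall\bY\,\gamma$ can be decided in time $2^{2^{O(k)}}n$. If the tuple $\bX$ is empty, time $2^{O(k)}n$ suffices.
\end{theorem}
\begin{proof}
A \emph{piece} is a pair $(U,B)$ with $B\subseteq U\subseteq V$. Given tuples $\bX,\bY$ of subsets of $U$, take all types in $G[U]$ and define the \emph{state}
\[s(\bX,\bY):=\{(v,\alpha)\mid v\in B,\ \alpha\in\tau(v)\}\ \cup\ \{\tau(v)\mid v\in U\setminus B\}.\]
So we record the type of each vertex of $B$, and for the other vertices only which types occur. The \emph{row} of $\bX$ is the set of states $s(\bX,\bY)$ over all $\bY$. The \emph{table} of the piece is the set of rows over all $\bX$. The states of $(V,\emptyset)$ are diagrams, so the sentence is true if and only if the table of $(V,\emptyset)$ has a row in which every diagram satisfies $\gamma$. We compute this table with two operations.

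\emph{Forgetting.} To pass from $(U,B)$ to $(U,B\setminus\{v\})$, replace in every state the pairs $(v,\alpha)$ by the set $\tau(v)$ of their second components.

\emph{Gluing.} Let $(U_1,B_1)$ and $(U_2,B_2)$ be pieces with $U_1\cap U_2=B_2\subseteq B_1$ and with no edge between $U_1\setminus U_2$ and $U_2\setminus U_1$. We compute the table of $(U_1\cup U_2,B_1)$. Given $\bX,\bY$ on $U_1\cup U_2$, let $s_1$ and $s_2$ be the states of their restrictions to the two pieces. Every related pair lies within $U_1$ or within $U_2$, so the value of each atom is the union of its values in the two pieces. Moreover, a vertex outside $B_1$ lies in only one piece and so keeps its type. Thus
\[s(\bX,\bY)=s_1\cup s_2.\]
Say that two states \emph{agree} if they contain the same pairs $(v,Z)$ with $v\in B_2$ and $Z$ a set variable. For the rows $R_1$ of $\bX_1$ and $R_2$ of $\bX_2$ in the two pieces, let
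\[R_1*R_2:=\{s_1\cup s_2\mid s_1\in R_1\text{ and }s_2\in R_2\text{ agree}\}.\]
If $\bX_1$ and $\bX_2$ differ on $B_2$, this set is empty. Otherwise it is the row of $\bX_1\cup\bX_2$, since the pairs $\bY_1,\bY_2$ that coincide on $B_2$ are exactly the pairs of restrictions of a single $\bY$. Every $\bX$ arises in this way, and no row is empty. So the new table consists of the nonempty sets $R_1*R_2$.

Now take a tree decomposition of width $O(k)$ and compute the tables of the pieces $(V_t,B_t)$ bottom-up. At a node $t$, start with the table of $(B_t,B_t)$, found by brute force in time $2^{O(k)}$. For each child $t'$ in turn, take $(V_{t'},B_{t'})$, forget the vertices of $B_{t'}\setminus B_t$, and glue the result to the current piece; the separation property allows this. At the end, forget the vertices of the root bag.

With $d$ atoms, a piece has at most $2^{d|B|+2^d}=2^{O(k)}$ states. A table thus has at most $2^{2^{O(k)}}$ rows, and only one if $\bX$ is empty. Each operation, including the removal of duplicates, takes time polynomial in the size of the tables. There are at most $2^{O(k)}n$ operations, which gives both bounds.
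\end{proof}

We view a CNF formula $\phi$ as a structure on its incidence graph. The relations $E^+$ and $E^-$ lead from a variable to the clauses containing it positively and negatively, respectively, and $\phi$ names the set of clauses. A vertex set $X$ stands for the assignment that makes exactly the variables in $X$ true; any clauses in $X$ are ignored. The clauses satisfied by this assignment form the term
\[\sat(X):=E^+(X)\cup E^-(\overline X).\]
All sets and single vertices given with an instance are treated as named subsets. For example, the QBF $\forall Q\,\exists Z\,\phi$ is false if and only if
\[\exists X\,\forall Y\ \neg\bigl(\phi\subseteq\sat(Y)\land Y\cap Q=X\cap Q\bigr),\]
so Theorem~\ref{thm:venn} contains the two-block case of Chen's result, even for incidence treewidth.

\subsection{A hard formula}

ETH states that 3SAT cannot be solved in time subexponential in the number of variables. By the Sparsification Lemma~\cite{ImpagliazzoPZ01}, it implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

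For the rest of the paper, let $\chi$ be a 3CNF formula with $m$ clauses and variables $x_1,\ldots,x_p$, where $p\le 3m$. By repeating clauses, which at most doubles $m$, we may assume that $m=2^r$ with $r\geq 1$ and index the clauses as $C_b$ for $b\in\{0,1\}^r$. Take new variables $y_1,\ldots,y_r$ and $w$, and let $N_b$ be the clause on $y_1,\ldots,y_r$ that is falsified only by $b$. Following~\cite{LampisM17}, put
\[\theta:=\bigwedge_{b\in\{0,1\}^r}\ \bigwedge_{\ell\in C_b}(\neg\ell\lor N_b).\]
Let $\theta_w$ be the result of adding the literal $w$ to every clause of $\theta$. We call a consistent set $L$ of $x$-literals \emph{blocking} if no model of $\theta$ makes all of $L$ true. In formulas, $L$ stands for the conjunction of its literals.

\begin{lemma}\label{lem:blocking}
\begin{itemize}
\item[a)] An assignment to $x_1,\ldots,x_p$, seen as a set of literals, is blocking if and only if it satisfies $\chi$. A blocking set exists if and only if $\chi$ is satisfiable.
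\item[b)] For every consistent set $L$ of $x$-literals, $\theta_w\land L$ is satisfiable. It entails $w$ if and only if $L$ is blocking.
\end{itemize}
\end{lemma}
\begin{proof}
a) Assigning $b$ to the $y$-variables turns $\theta$ into $\neg C_b$. So an assignment extends to a model of $\theta$ exactly if it falsifies some $C_b$. For the second claim, note that every assignment containing a blocking set is blocking.

b) Setting $w$ to true satisfies $\theta_w$, and setting it to false leaves $\theta$.
\end{proof}

Call an instance \emph{small} if it is built from $\chi$ in polynomial time and has $n=O(m)$ and $k=O(\log m)$. On small instances, $2^{2^{o(k)}}2^{o(n)}=2^{o(m)}$. For each lower bound it therefore suffices to give a small instance whose answer tells us if $\chi$ is satisfiable. All instances below clearly have $n=O(m)$. In each of them, deleting $w$ and the $y$-variables (for argumentation, the $y$-literals) from the primal or attack graph leaves a forest. So $k\le 2r+2$, and they are all small.

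\section{Abstract Argumentation}

An \emph{argumentation framework}~\cite{Dung95} is a finite set $A$ of arguments with an attack relation $R\subseteq A\times A$. A set of arguments is \emph{conflict-free} if it attacks none of its members, and \emph{admissible} if in addition it attacks all of its attackers. The maximal admissible sets are called \emph{preferred}. A set $S\subseteq A$ is accepted \emph{credulously} if some preferred set contains it, and \emph{skeptically} if all preferred sets do. The following bounds were first shown in~\cite{DvorakPW12}.

\begin{theorem}
For frameworks with $n$ arguments and treewidth $k$, credulous acceptance can be decided in time $2^{O(k)}n$ and skeptical acceptance in time $2^{2^{O(k)}}n$.
\end{theorem}
\begin{proof}
Use the relations $R$ and $R^{-1}$. Admissibility of $X$ is the inclusion $R^{-1}(X)\subseteq R(X)\setminus X$, which we denote by $\adm(X)$. Every admissible set lies in a preferred one, so $S$ is not credulously accepted if and only if $\forall Y\,\neg(\adm(Y)\land S\subseteq Y)$. It is not skeptically accepted if and only if
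\[\exists X\,\forall Y\ \bigl(\adm(X)\land S\not\subseteq X\land\neg(\adm(Y)\land X\subsetneq Y)\bigr).\]
Apply Theorem~\ref{thm:venn} to these two sentences.
\end{proof}

For the lower bound we shorten the construction of~\cite{DunneB02} by using self-attacks.

\begin{theorem}
Under ETH, skeptical acceptance for frameworks with $n$ arguments and treewidth $k$ cannot be decided in time $2^{2^{o(k)}}2^{o(n)}$.
\end{theorem}
\begin{proof}
The arguments are $w$, the $x$- and $y$-literals, and the clauses of $\theta$. Each literal attacks its negation and the clauses containing it. Each clause attacks itself, $w$ and all $y$-literals. The instance is small, as every clause contains just one $x$-literal.

The conflict-free sets are the consistent sets of literals, with or without $w$. A literal defends itself against its negation. So a conflict-free set is admissible if and only if it consists of $x$-literals only or meets every clause of $\theta$.

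If $\chi$ has a model $L$, then $L$ is admissible. A larger admissible set would meet every clause of $\theta$, which is impossible since $L$ is blocking. Thus $L$ is a preferred set without $w$. If $\chi$ is unsatisfiable, there is no blocking set, so the literals of any admissible set extend to a model of $\theta$. This model together with $w$ is admissible, and hence every preferred set contains $w$. So $\{w\}$ is skeptically accepted if and only if $\chi$ is unsatisfiable.
\end{proof}

\section{Abduction}

An instance of \emph{abduction}~\cite{EiterG95} is a CNF formula $T$ with two sets of its variables, the hypotheses $H$ and the manifestations $M$. Reading sets of variables as conjunctions, $S\subseteq H$ is a \emph{solution} if $T\land S$ is satisfiable and entails $M$. \emph{Solvability} asks if there is a solution. For a given $h\in H$, \emph{relevance} asks if some solution contains $h$, and \emph{necessity} asks if all solutions do. The next bound is from~\cite{GottlobPW10} for the first two problems and from~\cite{LMM18} for the third.

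\begin{theorem}
If $T$ has incidence treewidth $k$, then solvability, relevance and necessity can be decided in time $2^{2^{O(k)}}n$.
\end{theorem}
\begin{proof}
Define the Venn conditions
\begin{align*}
\model(S,X)&:=\bigl(T\subseteq\sat(X)\bigr)\land(S\subseteq X),\\
\sol&:=(S\subseteq H)\land\model(S,X)\land\bigl(\model(S,Y)\rightarrow M\subseteq Y\bigr).
\end{align*}
Then $S$ is a solution if and only if $\exists X\,\forall Y\,\sol$. So solvability is expressed by $\exists S\,\exists X\,\forall Y\,\sol$. Adding the conjunct $\{h\}\subseteq S$ expresses relevance, and adding $\{h\}\not\subseteq S$ expresses that $h$ is not necessary. Apply Theorem~\ref{thm:venn}.
\end{proof}

One instance gives all three lower bounds.

\begin{theorem}\label{thm:abdlower}
Under ETH, none of solvability, relevance and necessity can be decided in time $2^{2^{o(k)}}2^{o(n)}$, where $k$ is the primal treewidth of $T$.
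\end{theorem}
\begin{proof}
With new variables $x_1',\ldots,x_p',h,h'$, and two clauses for each equivalence, take the small instance
\[T:=\theta_w\land(h\leftrightarrow h')\land\bigwedge_{i=1}^p(x_i'\leftrightarrow\neg x_i)\]
with $H:=\{x_1,x_1',\ldots,x_p,x_p',h,h'\}$ and $M:=\{w,h\}$. Read $x_i'$ as $\neg x_i$. By Lemma~\ref{lem:blocking}, the solutions are exactly the unions of a blocking set and a nonempty subset of $\{h,h'\}$. If $\chi$ is satisfiable, the instance is therefore solvable, and $h$ is relevant but not necessary. Otherwise there is no solution, and all three answers are reversed.
\end{proof}

\subsection{Adding $\subseteq$-Preferences}

The problems \emph{$\subseteq$-relevance} and \emph{$\subseteq$-necessity} ask if $h$ lies in some, respectively every, inclusion-minimal solution. In~\cite{LMM18}, minimality costs a third quantifier block and so a third exponential. We avoid it with the monotonicity argument by which Eiter and Gottlob~\cite{EiterG95} place these problems on the second level of the polynomial hierarchy.

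\begin{theorem}
If $T$ has incidence treewidth $k$, then $\subseteq$-relevance and $\subseteq$-necessity can be decided in time $2^{2^{O(k)}}n$. Under ETH, neither can be decided in time $2^{2^{o(k)}}2^{o(n)}$, even if $k$ is the primal treewidth.
\end{theorem}
\begin{proof}
Every solution contains a minimal one, so $\subseteq$-necessity is the same as necessity.

We claim that $h$ is $\subseteq$-relevant if and only if there is a solution $S$ such that $T\land(S\setminus\{h\})$ does not entail $M$. A minimal solution containing $h$ has this property, because removing $h$ preserves satisfiability. Conversely, if $S$ has the property, then no subset of $S\setminus\{h\}$ is a solution, so any minimal solution inside $S$ contains $h$. We can thus apply Theorem~\ref{thm:venn} to
\[\exists S\,\exists X\,\exists X'\,\forall Y\ \bigl(\sol\land\model(S\setminus\{h\},X')\land M\not\subseteq X'\bigr).\]

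The lower bounds follow from the instance of Theorem~\ref{thm:abdlower}. There, adding either $h$ or $h'$ to a minimal blocking set gives a minimal solution, so the answers do not change.
\end{proof}

\section{Circumscription}

Let $T$ and $F$ be CNF formulas whose variables are partitioned into $P$, $Q$ and $Z$. A model $X$ of $T$ is \emph{minimal} if no model $Y$ of $T$ has $Y\cap Q=X\cap Q$ and $Y\cap P\subsetneq X\cap P$. The \emph{circumscription} problem~\cite{EiterG93} asks if all minimal models satisfy $F$, written $\MM(T,P,Q,Z)\models F$. Both $n$ and the treewidth refer to $T\land F$. Linear time for bounded treewidth was shown in~\cite{GottlobPW10}, and the bounds below in~\cite{LMM18}.

\begin{theorem}
For incidence treewidth $k$, circumscription can be decided in time $2^{2^{O(k)}}n$.
\end{theorem}
\begin{proof}
By definition, $\MM(T,P,Q,Z)\not\models F$ if and only if
\begin{align*}
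\exists X\,\forall Y\ \Bigl(&T\subseteq\sat(X)\ \land\ F\not\subseteq\sat(X)\\
&\land\ \neg\bigl(T\subseteq\sat(Y)\ \land\ Y\cap Q=X\cap Q\ \land\ Y\cap P\subsetneq X\cap P\bigr)\Bigr).
\end{align*}
Apply Theorem~\ref{thm:venn}.
\end{proof}

For the lower bound, $\theta_w$ can be used as it stands.

\begin{theorem}
Under ETH, circumscription cannot be decided in time $2^{2^{o(k)}}2^{o(n)}$, where $k$ is the primal treewidth.
\end{theorem}
\begin{proof}
Take the small instance $T:=\theta_w$ and $F:=\neg w$ with $P:=\{w\}$, $Q:=\{x_1,\ldots,x_p\}$ and $Z:=\{y_1,\ldots,y_r\}$. Every assignment that makes $w$ true is a model of $T$, and it is minimal exactly if its restriction to $Q$ is blocking. By Lemma~\ref{lem:blocking}, some minimal model falsifies $F$ if and only if $\chi$ is satisfiable.
\end{proof}

\section{Minimal Unsatisfiable Subsets}

A \emph{minimal unsatisfiable subset} (MUS) of a CNF formula $\phi$ is an inclusion-minimal unsatisfiable set of its clauses. We ask if a given clause $C$ of $\phi$ lies in a MUS. As is well known, this holds if and only if there is a satisfiable $\psi\subseteq\phi$ such that $\psi\cup\{C\}$ is unsatisfiable. Indeed, removing $C$ from a MUS that contains it gives such a $\psi$, and conversely every MUS inside $\psi\cup\{C\}$ must contain $C$. Both bounds in this section are from~\cite{LMM18}.

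\begin{theorem}
If $\phi$ has incidence treewidth $k$, then one can decide in time $2^{2^{O(k)}}n$ if $C$ lies in a MUS of $\phi$.
\end{theorem}
\begin{proof}
In the criterion above, we may enlarge $\psi$ to $\sat(X)$ for a model $X$ of $\psi$. So $C$ lies in a MUS if and only if
\[\exists X\,\forall Y\ \ \sat(X)\cup\{C\}\not\subseteq\sat(Y).\]
Apply Theorem~\ref{thm:venn}.
\end{proof}

The lower bound applies the reduction of~\cite{Liberatore05} to $\theta$.

\begin{theorem}
Under ETH, one cannot decide in time $2^{2^{o(k)}}2^{o(n)}$ if $C$ lies in a MUS of $\phi$, where $k$ is the primal treewidth of $\phi$.
\end{theorem}
\begin{proof}
Let $\phi$ consist of $\theta_w$, the unit clause $C:=\neg w$, and a unit clause for every $x$-literal. This instance is small. By the criterion, $C$ lies in a MUS if and only if some satisfiable $\psi\subseteq\phi$ entails $w$. Such a $\psi$ does not contain $C$, so it lies in $\theta_w\land L$ for a consistent set $L$ of $x$-literals. By Lemma~\ref{lem:blocking}, this $L$ is blocking, and conversely $\psi=\theta_w\land L$ works for every blocking $L$. So $C$ lies in a MUS if and only if $\chi$ is satisfiable.
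\end{proof}

\section{Conclusion}

We have derived the tight bounds of~\cite{LMM18} from one dynamic program and one formula. The upper bounds became shorter because much of the earlier work served to bring a Boolean combination of simple conditions into CNF, and this is unnecessary if the combination is evaluated last. The lower bounds became shorter because a single family of hard formulas is enough, and its treewidth is plain to see.

Encodings keep one practical advantage: their output can be handed to an existing QBF solver. Our tables record every type, whether or not the condition needs it, so the hidden constants are large. To establish a double-exponential bound for a new problem, however, it is enough to write the problem as one sentence of the form in Theorem~\ref{thm:venn}.

\begin{thebibliography}{10}

\bibitem{BergougnouxDJ23}
Benjamin Bergougnoux, Jan Dreier, and Lars Jaffke.
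\newblock A logic-based algorithmic meta-theorem for mim-width.
\newblock In {\em SODA 2023}. arXiv:2202.13335.

\bibitem{BliemCHW16}
Bernhard Bliem, G{\"u}nther Charwat, Markus Hecher, and Stefan Woltran.
\newblock {D-FLAT}$^2$: Subset minimization in dynamic programming on tree decompositions made easy.
\newblock {\em Fundam. Inform.}, 147(1):27--61, 2016.

\bibitem{CapelliM18}
Florent Capelli and Stefan Mengel.
\newblock Knowledge compilation, width and quantification.
\newblock arXiv:1807.04263, 2018.

\bibitem{Chen04}
Hubie Chen.
\newblock Quantified constraint satisfaction and bounded treewidth.
\newblock In {\em ECAI 2004}, pages 161--165.

\bibitem{Courcelle90}
Bruno Courcelle.
\newblock The monadic second-order logic of graphs. {I}. {R}ecognizable sets of finite graphs.
\newblock {\em Inf. Comput.}, 85(1):12--75, 1990.

\bibitem{Dung95}
Phan~Minh Dung.
\newblock On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
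\newblock {\em Artif. Intell.}, 77(2):321--358, 1995.

\bibitem{Dunne07}
Paul~E. Dunne.
\newblock Computational properties of argument systems satisfying graph-theoretic constraints.
\newblock {\em Artif. Intell.}, 171(10--15):701--729, 2007.

\bibitem{DunneB02}
Paul~E. Dunne and Trevor J.~M. Bench-Capon.
\newblock Coherence in finite argument systems.
\newblock {\em Artif. Intell.}, 141(1/2):187--203, 2002.

\bibitem{DvorakPW12}
Wolfgang Dvo{\v{r}}{\'a}k, Reinhard Pichler, and Stefan Woltran.
\newblock Towards fixed-parameter tractable algorithms for abstract argumentation.
\newblock {\em Artif. Intell.}, 186:1--37, 2012.

\bibitem{EiterG93}
Thomas Eiter and Georg Gottlob.
\newblock Propositional circumscription and extended closed-world reasoning are {$\Pi_2^p$}-complete.
\newblock {\em Theor. Comput. Sci.}, 114(2):231--245, 1993.

\bibitem{EiterG95}
Thomas Eiter and Georg Gottlob.
\newblock The complexity of logic-based abduction.
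\newblock {\em J. ACM}, 42(1):3--42, 1995.

\bibitem{FichteHMM21}
Johannes~K. Fichte, Markus Hecher, Yasir Mahmood, and Arne Meier.
\newblock Decomposition-guided reductions for argumentation and treewidth.
\newblock In {\em IJCAI 2021}, pages 1880--1886.

\bibitem{GottlobPW10}
Georg Gottlob, Reinhard Pichler, and Fang Wei.
\newblock Bounded treewidth as a key to tractability of knowledge representation and reasoning.
\newblock {\em Artif. Intell.}, 174(1):105--132, 2010.

\bibitem{ImpagliazzoPZ01}
Russell Impagliazzo, Ramamohan Paturi, and Francis Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{Korhonen21}
Tuukka Korhonen.
\newblock A single-exponential time 2-approximation algorithm for treewidth.
\newblock In {\em FOCS 2021}, pages 184--192.

\bibitem{LMM18}
Michael Lampis, Stefan Mengel, and Valia Mitsou.
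\newblock {QBF} as an alternative to {C}ourcelle's theorem.
\newblock In {\em SAT 2018}. arXiv:1805.08456.

\bibitem{LampisM17}
Michael Lampis and Valia Mitsou.
\newblock Treewidth with a quantifier alternation revisited.
\newblock In {\em IPEC 2017}, volume~89 of {\em LIPIcs}, pages 26:1--26:12.

\bibitem{Liberatore05}
Paolo Liberatore.
\newblock Redundancy in logic {I}: {CNF} propositional formulae.
\newblock {\em Artif. Intell.}, 163(2):203--232, 2005.

\bibitem{LokshtanovPSXZ26}
Daniel Lokshtanov, Fahad Panolan, Saket Saurabh, Jie Xue, and Meirav Zehavi.
\newblock Fine-grained bounds for {C}ourcelle's theorem.
\newblock arXiv:2607.02033, 2026.

\bibitem{Pilipczuk11}
Micha{\l} Pilipczuk.
\newblock Problems parameterized by treewidth tractable in single exponential time: a logical approach.
\newblock In {\em MFCS 2011}. arXiv:1104.3057.

\end{thebibliography}

\end{document}
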